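# Finite Memory Is Optimal under a Memory-Rate Cost in Noisy Discounted or Mixing POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal agent in a POMDP may need infinitely many memory states. We study finite POMDPs that are discounted or mixing, and in which every observation has positive probability in every state. We prove that under any positive price on the information rate of memory, an exactly optimal agent needs only a bounded number of states, independent of the horizon. Its transitions may be random and time-dependent. The same holds when sensing is also priced, provided that the sensor pauses periodically.

## 1. Introduction

### 1.1. Bounded Planning in POMDPs

In a Partially Observable Markov Decision Process (POMDP), a hidden *world state* $W_t\in\mathcal W$ emits an observation $O_t\in\mathcal O$ according to $\sigma(O_t|W_t)$. The agent draws a *memory state* from a transition $q_t(M_t|M_{t-1},O_t)$, takes an action $A_t=a_t(M_t)\in\mathcal A$, and pays $d(W_t,A_t)\in[0,1]$. The world then moves according to $p(W_{t+1}|W_t,A_t)$. The sets $\mathcal W$, $\mathcal O$ and $\mathcal A$ are finite, $W_1$ has law $P_1$, and $M_0$ is constant. The POMDP is *passive* if $p$ does not depend on the action.

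An unbounded agent can store its posterior belief about the world. The number of possible beliefs typically grows exponentially with time. Even in a passive world with two states, every fixed memory size can be strictly suboptimal (section 5.1).

### 1.2. Information Constraints

Fox & Tishby (2012) proposed to bound the agent through three information rates:

$$\mathcal I_{C,t}=I(M_{t-1},O_t;M_t),\qquad \mathcal I_{M,t}=I(M_{t-1};M_t|O_t),\qquad \mathcal I_{S,t}=I(O_t;M_t|M_{t-1}).$$

These are the combined rate, the memory rate and the sensing rate. If the sensory capacity is at least $\log|\mathcal O|$, their constraints reduce to the one on the memory rate. They treated passive POMDPs with a given finite memory alphabet, and their wider aim was a principled way to reduce the belief space of general POMDPs.

A small rate does not by itself imply a small alphabet. A noisy analog register has a continuum of states, and it may carry less than one bit. It is therefore conceivable that each enlargement of the alphabet improves the optimum a little, so that a planner with a fixed alphabet never reaches the true tradeoff.

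We show that the improvement stops. Suppose that the sensor is noisy, that the problem is discounted or the world is mixing, and that the agent pays a positive price for its memory rate. Then:

1. Some agent with at most $N$ states is optimal among agents with arbitrary memory, where $N$ does not depend on the horizon (theorem 6). This extends to the infinite horizon (corollary 7). In the mixing case $N$ is polynomial in the inverse price.
2. If the sensor pauses periodically, a bound independent of the horizon also holds when all three rates are priced (theorem 6).
3. In the mixing case, if a positive long-run limit on the memory rate raises the optimal cost at all, then the constrained optimum is attained with finitely many states (theorem 8).

Actions may affect the world in all of these results.

The reason is that a memory state is the output of one channel and the input of the next. If there are many states, their probabilities can be changed in a pattern so fine that the incoming channel barely resolves it. Producing this pattern is almost free. However, it lowers the entropy of the input of the outgoing channel, at second order, and this saving does not shrink as the pattern becomes finer.

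Section 2 states the assumptions. Section 3 bounds the resolution of a single optimal transition. Section 4 compares two consecutive transitions and derives the main results, and section 5 discusses examples.

### 1.3. Related Work

Finite-state controllers of a prescribed size are a standard planning tool (Poupart & Boutilier, 2003; Amato et al., 2010). Without information costs, finite memory is exactly optimal in special cases, such as the finitely transient policies of Sondik (1978). It is nearly optimal under broader conditions (Yu & Bertsekas, 2008; Kara & Yüksel, 2022). Kutay et al. (2026) bound the loss due to a given memory size from both sides. Here the size is not prescribed, and no loss remains.

For the objective of Fox & Tishby (2012), the support lemma of Ahlswede & Körner (1975) gives an alphabet of size exponential in the horizon (lemma 1). We know of no earlier bound that is independent of the horizon. The continuous-state sequel of Fox & Tishby (2016) restricts attention to linear-Gaussian memory.

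Discrete optima are known in several one-step problems: channel capacity (Smith, 1971), rate-distortion (Fix, 1978; Rose, 1994) and rational inattention (Jung et al., 2019). Those arguments use the zero sets of analytic functions. In more than one dimension such sets can contain curves, and the optimal support can indeed be a union of circles (Shamai & Bar-David, 1995). Our argument does not use analyticity, and it applies to beliefs of any finite dimension.

The closest technique is the perturbation method of Gohari & Anantharam (2012). They bound the alphabets in Marton's inner bound through the second derivative along a multiplicative reweighting. We also use such a reweighting. In our setting it violates the constraints of the preceding step, and the main task is to repair this violation cheaply, uniformly in the horizon.

## 2. Preliminaries

Fix a discount $\beta\in(0,1]$ and multipliers $\gamma_C,\gamma_M,\gamma_S\ge0$. The agent minimizes

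$$J_n=\sum_{t=1}^n\beta^{t-1}\Big(\mathrm E\,d(W_t,A_t)+\gamma_C\mathcal I_{C,t}+\gamma_M\mathcal I_{M,t}+\gamma_S\mathcal I_{S,t}\Big). \tag{1}$$

Let $J_n^*$ be the infimum over all agents, with arbitrary standard Borel memory alphabets. For a passive world and $\beta=1$, the ratio $J_n/n$ is the Lagrangian of Fox & Tishby (2012). Logarithms are natural, and we write

$$\gamma=\gamma_C+\gamma_M+\gamma_S,\qquad \gamma_0=\gamma_C+\gamma_M .$$

We also allow a variant of the model in which the sensor *pauses*: for some $L\ge2$, the observation is a fixed blank symbol whenever $L$ divides $t$. The letter $o$ always ranges over the observations possible at the step in question.

Our assumptions are the following.

- **(A1) Noisy sensor.** There is $c\in(0,1)$ with $\sigma(o|w)\ge c$ for all $o$ and $w$.
- **(A2) Discounting or mixing.** Either $\beta<1$, or $\beta=1$ and the world is *mixing*. The latter means that for some $\ell\ge1$, every product of $\ell$ matrices $p(\cdot|\cdot,a)$, with any actions, has all entries at least some $p_{\min}>0$.
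- **(A3) Priced memory.** We have $\gamma_0>0$, and either $\gamma_C=\gamma_S=0$ or the sensor pauses.

In the discounted case the world transitions are arbitrary, and we put $\ell=0$. In the mixing case with pauses we take $\ell$ to be a multiple of $L$, so that a time shift by $\ell$ preserves the model.

By (A1), each observation has probability at least $c$ given any past. In the mixing case, for $t>\ell$,

$$\Pr(W_t=w\mid\text{observations and memory states so far})\ \ge\ c_0:=c^{\ell}p_{\min}. \tag{2}$$

This holds both before and after $O_t$ is seen. Indeed, the forward recursion from step $t-\ell$ applies $\ell$ transition matrices and at most $\ell$ diagonal matrices with entries in $[c,1]$.

We write $X_t=(M_{t-1},O_t)$, and $b_x$ for the law of $W_t$ given $X_t=x$. An agent is *finite* if each of its alphabets is finite. States of probability zero are deleted.

## 3. One-Step Optimization

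### 3.1. Variational Principle

Following Fox & Tishby (2012), we treat the marginals of $q_t$ as free parameters, which we call *references*. Define

$$k_t(m,o)=\gamma_C D\big(q\,\|\,\bar q_t(\cdot)\big)+\gamma_M D\big(q\,\|\,\bar q_t(\cdot|o)\big)+\gamma_S D\big(q\,\|\,\bar q_t(\cdot|m)\big),\qquad q=q_t(\cdot|m,o),$$

where $D$ is the Kullback-Leibler divergence, and terms with a zero multiplier are omitted. Let

$$\mathcal L_n(q,\bar q)=\sum_{t=1}^n\beta^{t-1}\,\mathrm E\big[d(W_t,A_t)+k_t(X_t)\big].$$

The difference $\mathcal L_n-J_n$ is the correspondingly weighted sum of the divergences of the true marginals from the references. Hence $\mathcal L_n\ge J_n$, with equality at the marginals. An optimal agent, together with its marginals, minimizes $\mathcal L_n$ over both arguments.

**Lemma 1.** *For every $n$, some finite agent attains $J_n^*$.*

*Proof.* Take an agent of finite cost, and suppose inductively that $X_t$ has $j<\infty$ values. Let $\pi_z$ be the law of $X_t$ given $M_t=z$. Each information term of step $t$ is a constant minus the expectation of an entropy, or conditional entropy, of $\pi_{M_t}$.

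Fix the later references at their marginals. The conditional expectation of all remaining costs given $M_t=z$ is then determined by $z$ and $\pi_z$. By Carathéodory's theorem, a law on at most $j+1$ values of $z$ preserves the mean of $\pi_z$ and the mean cost. Bayes' rule turns it into a new transition $q_t$. Resetting the later references to the new marginals cannot increase the cost.

Thus alphabets of a size depending only on $n$ and $|\mathcal O|$ suffice. On these alphabets $J_n$ is a continuous function on a compact set. $\square$

Now assume (A1), (A2) and $\gamma_0>0$. Fix an optimal finite agent, with its marginals as references. Its *cost-to-go* is

$$\nu_t(w,z)=d(w,a_t(z))+\mathrm E_{w,z}\sum_{s>t}\beta^{s-t}\big[d(W_s,A_s)+k_s(X_s)\big]-e_t .$$

Here $\mathrm E_{w,z}$ runs the process from $W_t=w$ and $M_t=z$. This is finite for every pair $(w,z)$, because by (A1) the run visits only values of $X_s$ that have positive probability. The constant $e_t$ is zero if $\beta<1$, and is chosen in section 3.2 otherwise.

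With everything else fixed, the row $q_t(\cdot|x)$ minimizes

$$k_t(x)+\sum_z q_t(z|x)\,\langle b_x,\nu_t(\cdot,z)\rangle .$$

Call the minimum $V_t(x)$. The minimizer has the Gibbs form found by Fox & Tishby (2012): for $x=(m,o)$,

$$q_t(z|x)=\bar q_t(z)^{\gamma_C/\gamma}\,\bar q_t(z|o)^{\gamma_M/\gamma}\,\bar q_t(z|m)^{\gamma_S/\gamma}\exp\frac{V_t(x)-\langle b_x,\nu_t(\cdot,z)\rangle}{\gamma}. \tag{3}$$

Any other row $q'$ costs

$$V_t(x)+\gamma D\big(q'\,\|\,q_t(\cdot|x)\big). \tag{4}$$

### 3.2. Bounds on the Cost-to-Go

The cost-to-go contains future information costs, which have no obvious pointwise bound. We bound its average by comparison with other agents.

In the mixing case, let $v_{s,n}$ be the least cost of steps $s,\dots,n$, when the agent starts with constant memory and may choose the value of $W_s$. Put $v_{n+1,n}=0$ and $e_t=v_{t+1,n}$. The next lemma is in the spirit of relative-value bounds for average-cost POMDPs (Platzman, 1980).

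**Lemma 2.** *Assume (A1), $\beta=1$ and mixing, and let $B=\ell/c_0$. For any multipliers there is a finite agent for steps $s,\dots,n$, with fixed references, whose cost is at most $v_{s,n}+B$ from every value of $W_s$.*

*Proof.* Keeping a constant memory for $\ell$ more steps shows that $v_{s,n+\ell}\le v_{s,n}+\ell$. Take a finite agent attaining $v_{s,n+\ell}$. Given some value $m$ of $M_{s+\ell-1}$, its expected cost in steps $s+\ell,\dots,n+\ell$ is at most $v_{s,n}+\ell$.

Write this cost as $\sum_w b(w)\alpha(w)$, where $b$ is the law of $W_{s+\ell}$ given $m$, and $\alpha(w)$ is the cost from $m$ and $w$. We have $b(w)\ge c_0$ by equation 2. We also have $\alpha(w)\ge v_{s+\ell,n+\ell}=v_{s,n}$, since references can only overstate the cost. Hence $\alpha(w)\le v_{s,n}+\ell/c_0$ for all $w$. Start the agent from $m$, and shift it back by $\ell$ steps. $\square$

Let $|\nu_t|(z)=\max_w\nu_t(w,z)$.

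**Lemma 3.** *Assume (A1), (A2) and $\gamma_0>0$. There is $\Lambda<\infty$, independent of $n$ and $P_1$, such that every optimal finite agent has $\nu_t\ge0$ and*

$$\sum_z\bar q_t(z)\,|\nu_t|(z)\le\Lambda\qquad(t>\ell).$$

*If $\beta=1$, then $\Lambda$ is also independent of the multipliers.*

*Proof.* Let $\beta=1$. Every continuation costs at least $v_{t+1,n}$, so $\nu_t\ge0$. After step $t$ the agent could discard its memory and follow lemma 2. Optimality therefore gives $\mathrm E\,\nu_t(W_t,M_t)\le1+B$. By equation 2 we may take $\Lambda=(1+B)/c_0$.

Let $\beta<1$. Then $\nu_t\ge0$ is immediate, and so $k_s\le V_s$. Let $P$ be the law of $X_s$. We claim that any law $P'$ with $\eta P'\le P$, where $0<\eta<1$, satisfies

$$\mathrm E_{P'}V_s(X_s)\le\frac{1+\gamma+\gamma\log(1/\eta)}{1-\beta}. \tag{5}$$

To see this, add an absorbing memory state $\bot$ with an arbitrary action. In step $s$, let the agent enter it with probability $\phi(x)=\eta P'(x)/P(x)$. From step $s$ on, replace every reference $\bar q$ by $(1-\eta)\bar q+\eta\delta_\bot$, and let the reference given $\bot$ be $\delta_\bot$.

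With probability $\eta$ the agent enters $\bot$, and then pays at most $1+\gamma\log(1/\eta)$ per step. Otherwise it pays its old cost plus $-\gamma\log(1-\eta)$ per step. In step $s$ this accounting is an upper bound, by convexity of the divergence. Since the change cannot lower the cost,

$$\eta\,\mathrm E_{P'}V_s=\mathrm E_P[\phi V_s]\le\frac{\eta\big(1+\gamma\log(1/\eta)\big)-\gamma(1-\eta)\log(1-\eta)}{1-\beta}.$$

The inequality $-(1-\eta)\log(1-\eta)\le\eta$ gives equation 5.

Now start the process from $W_t=w$ and $M_t\sim\bar q_t$, and let $P'$ be the resulting law of $X_{t+j}$. The probability of a path $(M_t,O_{t+1},M_{t+1},\dots,O_{t+j})$ has the same factors $\bar q_t$ and $q_s$ as in the true process. Each of its $j$ observation factors is at most $1$ in the new process, and at least $c$ in the true one. Hence $c^jP'\le P$, and

$$\sum_z\bar q_t(z)\nu_t(w,z)\le\frac1{1-\beta}+\sum_{j\ge1}\beta^j\,\frac{1+\gamma+\gamma j\log(1/c)}{1-\beta}.$$

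Summing over $w$ gives $\Lambda$. $\square$

### 3.3. Properties of Optimal Transitions

We call step $t$ *$(K,\kappa,S)$-smooth* if it has two properties:

1. The values of $X_t$ can be split into at most $K$ cells, and each cell $C$ has a distribution $\rho_C$ with $\rho_C\le\kappa\,q_t(\cdot|x)$ for all $x\in C$.
2. $\sum_z\max_xq_t(z|x)\le S$.

**Theorem 4.** *Assume (A1), (A2) and $\gamma_0>0$. There are $K,\kappa,S$, independent of $n$ and $P_1$, such that every step $t>\ell$ of every optimal finite agent is $(K,\kappa,S)$-smooth. If $\beta=1$ and $\gamma_C=\gamma_S=0$, one can take $\kappa=e^2$, $S=e^2K$ and $K=O\big((1+1/\gamma_M)^{|\mathcal W|-1}\big)$.*

*Proof.* We drop the index $t$. By (A1),

$$\bar q(z)\ge c\,\bar q(z|o),\qquad \bar q(z|m)\ge c\,q(z|m,o). \tag{6}$$

We first bound $V$. Fix $m$. Replace each row $q(\cdot|m,o)$ by $\bar q(\cdot|o)$, and the reference $\bar q(\cdot|m)$ by $\bar q(\cdot)$. By lemma 3 and equation 6, each new row costs at most $\Lambda/c+(\gamma_C+\gamma_S)\log(1/c)$. By optimality, this also bounds $\sum_o\Pr(o|m)V(m,o)$. Since $V\ge0$,

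$$0\le V(x)\le\bar V:=\Lambda/c^2+(\gamma_C+\gamma_S)c^{-1}\log(1/c).$$

Let $y(z)=\max_xq(z|x)$, so that $\bar q(z|m)\le y(z)$. At a maximizing $x$, equations 3 and 6 give

$$y(z)\le\big(\bar q(z)/c\big)^{\gamma_0/\gamma}\,y(z)^{\gamma_S/\gamma}\,e^{\bar V/\gamma}.$$

Thus $y(z)\le e^{\bar V/\gamma_0}\bar q(z)/c$, and property 2 holds with $S=e^{\bar V/\gamma_0}/c$.

Next, $\bar q(z|o)>0$ implies $q(z|m,o)>0$. Otherwise we could mix $\delta_z$ with weight $\epsilon$ into both this row and the reference $\bar q(\cdot|m)$. The first two terms of $k(m,o)$ would change by $\gamma_0\epsilon\log\epsilon+O(\epsilon)$, and all other costs would rise by at most $O(\epsilon)$. This contradicts optimality.

For such $z$, equations 3 and 6 give

$$q(z|m,o)\ge c\,\bar q(z|o)^{\gamma_0/\gamma}\,q(z|m,o)^{\gamma_S/\gamma}\,e^{-|\nu|(z)/\gamma},$$

and hence

$$q(z|m,o)\ge c^{\gamma/\gamma_0}\,\bar q(z|o)\,e^{-|\nu|(z)/\gamma_0}.$$

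The right side does not depend on $m$. By Jensen's inequality, its total mass is at least $1/\kappa:=c^{\gamma/\gamma_0}e^{-\Lambda/(c\gamma_0)}$. Normalizing it proves property 1, with one cell for each observation.

Finally let $\beta=1$ and $\gamma=\gamma_M$. At an $x$ that maximizes $q(z|x)$, equation 3 implies $\langle b_x,\nu(\cdot,z)\rangle\le\bar V$. By equation 2, $0\le\nu\le\Lambda_1:=\Lambda/(c^2c_0)$, which is independent of $\gamma$.

For each observation, split the beliefs $b_x$ by a grid into cells of $\ell_1$-diameter at most $\gamma/\Lambda_1$. This takes

$$K\le|\mathcal O|\big(1+2|\mathcal W|\Lambda_1/\gamma\big)^{|\mathcal W|-1}$$

cells. Within a cell, the unnormalized weights in equation 3 differ by a factor of at most $e$, so the rows differ by a factor of at most $e^2$. Taking any row of the cell as $\rho_C$ gives both properties. $\square$

## 4. Sequential Rate-Distortion

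### 4.1. Two-Step Perturbation

Smoothness alone does not limit the number of states. It does so when we vary two consecutive steps together.

**Theorem 5.** *Assume (A1), (A2) and $\gamma_0>0$. Let step $t<n$ of an optimal finite agent be $(K,\kappa,S)$-smooth. Suppose that $\gamma_C=\gamma_S=0$, or that step $t+1$ is a pause. Then for every observation $o$, the matrix $Q(m,z)=q_{t+1}(z|m,o)$ has rank at most*

$$r_*=1+K|\mathcal W|+\frac{\gamma\kappa S}{\beta c\gamma_0}.$$

*Proof.* Let $f=Qh$ be in the column space of $Q$. It is a function of $M_t$. Put

$$u(x)=\sum_mq_t(m|x)f(m),\qquad P(m,o)=\Pr(M_t=m,O_{t+1}=o).$$

Let $\mathcal F$ be the subspace of those $f$ that satisfy

$$\sum_mP(m,o)f(m)=0, \tag{7}$$

$$\mathrm E\big[u(X_t)\mathbf 1\{X_t\in C,\ W_t=w\}\big]=0\quad\text{for all cells }C\text{ and all }w. \tag{8}$$

Then $\dim\mathcal F\ge\operatorname{rank}Q-1-K|\mathcal W|$. Summing equation 8 shows that $\mathrm Ef=0$. Fix $f\in\mathcal F$ and a small $\epsilon>0$. All cost changes below are divided by $\beta^{t-1}$.

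*The cost in step $t$.* For $x$ in cell $C$, define

$$q_t^\epsilon(m|x)=q_t(m|x)\big(1+\epsilon f(m)\big)-\epsilon\,u(x)\rho_C(m).$$

This row sums to one. It is non-negative for small $\epsilon$, because $\rho_C\le\kappa q_t(\cdot|x)$. By equation 8, the last term does not contribute to the joint law of $W_t$ and $M_t$, so

$$\Pr\nolimits^\epsilon(W_t=w,M_t=m)=\big(1+\epsilon f(m)\big)\Pr(W_t=w,M_t=m). \tag{9}$$

The memory states are thus reweighted, and each keeps its belief.

On the support of $q_t$, write $q_t^\epsilon=q_t(1+\epsilon g)$, with $g=f-u\rho_C/q_t$. In $\mathrm Eg^2$ the cross term is

$$-2\sum_C\mathrm E\big[u(X_t)\mathbf 1\{X_t\in C\}\big]\sum_m\rho_C(m)f(m)=0.$$

Also $\sum_m\rho_C(m)^2/q_t(m|x)\le\kappa$. Hence $\mathrm Eg^2\le\mathrm Ef^2+\kappa\,\mathrm Eu^2$. With all references fixed, equation 4 shows that the total cost rises by $\frac12\gamma\epsilon^2\,\mathrm Eg^2+O(\epsilon^3)$.

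Now reset the three references of step $t$ to the new marginals. This saves the divergence of each new marginal from the old one, weighted by its multiplier. The law of $X_t$ has not changed, so by convexity each conditional divergence is at least the unconditional one. By equation 9, the saving is at least $\frac12\gamma\epsilon^2\,\mathrm Ef^2+O(\epsilon^3)$. The net increase so far is at most

$$\tfrac12\gamma\kappa\,\epsilon^2\,\mathrm Eu^2+O(\epsilon^3). \tag{10}$$

*The saving in step $t+1$.* In both cases of the theorem,

$$k_{t+1}(m,o)=\gamma_0D\big(Q(m,\cdot)\,\|\,\bar q_{t+1}(\cdot|o)\big).$$

At a pause this holds because the first two references coincide, and the third equals the row itself. We preserve these identities in the change below. For the given $o$ only, put

$$Q^\epsilon(m,z)=Q(m,z)\frac{1+\epsilon h(z)}{1+\epsilon f(m)},\qquad \bar q^{\,\epsilon}_{t+1}(z|o)=\bar q_{t+1}(z|o)\big(1+\epsilon h(z)\big).$$

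The first is normalized because $f=Qh$, and the second by equation 7. The costs of the rows of other observations are unaffected.

By equation 9, the belief $b_{(m,o)}$ about $W_{t+1}$ is unchanged, and $P(m,o)$ is multiplied by $1+\epsilon f(m)$. By equation 3, whenever $Q(m,z)>0$,

$$\langle b_{(m,o)},\nu_{t+1}(\cdot,z)\rangle+\gamma_0\log\frac{Q(m,z)}{\bar q_{t+1}(z|o)}=V_{t+1}(m,o).$$

The new row, with its whole future, therefore costs exactly $V_{t+1}(m,o)-\gamma_0\log(1+\epsilon f(m))$. By equation 7 and (A1), the total cost falls by

$$\beta\gamma_0\sum_mP(m,o)\big(1+\epsilon f(m)\big)\log\big(1+\epsilon f(m)\big)\ \ge\ \tfrac12\beta c\gamma_0\,\epsilon^2\,\mathrm Ef^2+O(\epsilon^3). \tag{11}$$

*Counting dimensions.* Since the agent is optimal, equations 10 and 11 imply

$$\beta c\gamma_0\,\mathrm Ef^2\le\gamma\kappa\,\mathrm Eu^2\qquad\text{for all }f\in\mathcal F. \tag{12}$$

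Let $f_1,\dots,f_j$ be an orthonormal basis of $\mathcal F$ in $L^2(\bar q_t)$. Each $u_i(x)$ is the inner product of $f_i$ with $q_t(\cdot|x)/\bar q_t$. By Bessel's inequality,

$$\sum_i\mathrm Eu_i^2\le\sum_m\frac{\mathrm E\,q_t(m|X_t)^2}{\bar q_t(m)}\le\sum_m\max_xq_t(m|x)\le S.$$

Summing equation 12 over the basis gives $j\le\gamma\kappa S/(\beta c\gamma_0)$. $\square$

### 4.2. Finite Memory

**Theorem 6.** *Under (A1)–(A3) there is $N<\infty$ such that, for every horizon $n$ and every $P_1$, the optimum $J_n^*$ is attained by an agent with at most $N$ memory states in each step. If $\beta=1$ and $\gamma_C=\gamma_S=0$, then*

$$N=O\big((1+1/\gamma_M)^{|\mathcal W|-1}\big),$$

*with a constant that depends only on the POMDP.*

*Proof.* Among optimal finite agents, choose one with the fewest triples $(t,o,z)$ for which $\Pr(O_t=o,M_t=z)>0$.

We claim that the columns of each $q_t$ are linearly independent. Suppose that $\sum_zq_t(z|x)h(z)=0$ for all $x$, with $h\ne0$. Then $h$ has a negative entry, and we scale it so that $\min h=-1$. Multiply all rows and references of step $t$ by $1+h(z)$. They remain distributions, since the references are averages of rows.

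The ratios of rows to references are unchanged on the surviving states. By equation 3, each row still costs $V_t(x)$, so the new agent is optimal. It has lost a triple and gained none, which is a contradiction. In particular, each step multiplies the number of states by at most $|\mathcal O|$.

Suppose that $\gamma_C=\gamma_S=0$. The same argument applies to the rows of a single observation $o$ and their reference $\bar q_t(\cdot|o)$. So the number of states used after $o$ equals the rank of $q_t(\cdot|\cdot,o)$. By theorems 4 and 5, this is at most $r_*$ for $t\ge\ell+2$. We can take

$$N=\max\big(|\mathcal O|^{\ell+1},\,|\mathcal O|\,r_*\big).$$

The polynomial bound follows from the last part of theorem 4.

Suppose that the sensor pauses. At a pause $t\ge\ell+2$, the number of states equals the rank of $q_t$, which is at most $r_*$. We can take $N=\max\big(|\mathcal O|^{\ell+L},\,|\mathcal O|^{L-1}r_*\big)$. $\square$

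Fox & Tishby (2012) identify the action with the memory state. Their formulation contains the agents of theorem 6 if we use the alphabet $\mathcal A\times\{1,\dots,N\}$. Under our assumptions, their joint-belief MDP on this fixed alphabet therefore contains the unrestricted optimum for every horizon.

**Corollary 7.** *Under (A1)–(A3) there is an infinite-horizon agent with at most $N$ states in each step, with the following property. If $\beta<1$, it minimizes $J_\infty$ over all agents. If $\beta=1$, it has $J_k\le J_k^*+B$ for every $k$, and so minimizes the long-run average of the objective.*

*Proof.* Let $q^n$ be the agent of theorem 6 for horizon $n$, written on a common alphabet. Along a subsequence, the transitions and action maps converge in every step. Each $J_k$ is continuous in these parameters.

If $\beta<1$, then $J_k(q^n)\le J_n^*\le J_\infty^*$ for $k\le n$. Let $n\to\infty$, and then $k\to\infty$.

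If $\beta=1$, then the definition of $v$ and lemma 2 give

$$J_k(q^n)+v_{k+1,n}\le J_n^*\le J_k^*+v_{k+1,n}+B. \tag{13}$$

Hence $J_k(q^n)\le J_k^*+B$, and the limit inherits this bound. $\square$

### 4.3. The Rate-Distortion Boundary

We now replace the price by a constraint. Let $\mathcal D^*(R)$ be the infimum of $\limsup_n\frac1n\sum_{t\le n}\mathrm E\,d(W_t,A_t)$ over all agents with $\limsup_n\frac1n\sum_{t\le n}\mathcal I_{M,t}\le R$.

**Theorem 8.** *Consider a mixing POMDP that satisfies (A1) and has no pauses. If $R>0$ and $\mathcal D^*(R)>\mathcal D^*(\infty)$, then $\mathcal D^*(R)$ is attained by an agent with a bounded number of memory states.*

*Proof.* Take $\beta=1$, $\gamma_C=\gamma_S=0$ and $\gamma_M=\gamma\ge0$. The argument for equation 13 gives

$$0\le v_{1,k+n}-v_{1,k}-v_{1,n}\le B,\qquad v_{1,n}\le J_n^*\le v_{1,n}+B.$$

By Fekete's lemma, there is $\lambda(\gamma)\in[0,1]$ with $|J_n^*-n\lambda(\gamma)|\le B$ for every $n$ and $P_1$. The function $\lambda$ is a uniform limit of infima of affine functions, so it is upper semicontinuous. Hence $\lambda(\gamma)-\gamma R$ attains a maximum $D^\circ$ at some $\gamma^*\ge0$. Every agent that meets the constraint has long-run cost at least $D^\circ$.

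Fix an action $a_0$, and let $\pi$ be the stationary law of the world under it. For small $\epsilon$ put $n=\lceil\epsilon^{-2}\rceil$. Take the agents of theorem 6 for $P_1=\pi$ and the prices $\gamma^*\pm\epsilon$, using only the plus sign if $\gamma^*=0$. Their average external costs $D_\pm$ and rates $R_\pm$ satisfy

$$D_\pm+(\gamma^*\pm\epsilon)(R_\pm-R)\le D^\circ+B\epsilon^2,\qquad D_\pm+\gamma^*(R_\pm-R)\ge D^\circ-B\epsilon^2 .$$

Subtracting gives $R_+\le R+2B\epsilon$ and $R_-\ge R-2B\epsilon$.

If $\gamma^*>0$, the alphabets of these agents stay bounded as $\epsilon\to0$, and so do their rates. Some convex combination of the two pairs then has rate within $2B\epsilon$ of $R$, and cost at most $D^\circ+O(\epsilon)$. If $\gamma^*=0$, the plus agent alone has rate at most $R+O(\epsilon)$ and cost at most $D^\circ+O(\epsilon)$.

Run these agents in successive segments, in the required proportions. Before each segment, keep a constant memory and play $a_0$ for $\lceil\sqrt n\rceil$ steps. This brings the law of the world within $e^{-\Omega(\sqrt n)}$ of $\pi$. The alphabets have size polynomial in $n$, so by continuity of entropy the average cost and rate of a segment change by $o(1)$.

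Let $\epsilon\to0$ so slowly that each cycle of segments is a vanishing fraction of the elapsed time. The resulting agent meets the constraint and attains $D^\circ=\mathcal D^*(R)$. If $\gamma^*=0$, then $\mathcal D^*(R)=\lambda(0)\le\mathcal D^*(\infty)$, contrary to the hypothesis. So $\gamma^*>0$, and the alphabets are bounded. $\square$

## 5. Examples

### 5.1. Symmetric Channel

The following example shows that the price on memory is what makes the optimum finite. The world is a uniform bit, which keeps its value with probability $0.9$ in each step. The sensor reports it correctly with probability $2/3$, and the agent guesses it. A wrong guess of $1$ costs $1$, and a wrong guess of $0$ costs $1/e$.

This passive POMDP is noisy and mixing. By corollary 7, it has an optimal agent with bounded memory at every positive price on the memory rate.

**Theorem 9.** *If all multipliers are zero, then every agent with a bounded number of states is strictly suboptimal in this POMDP, both for the infinite-horizon discounted cost and for the long-run average cost.*

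*Proof.* The posterior odds $y_t$ of state $1$ start from $y_0=1$, and evolve by the maps

$$T_\pm(y)=2^{\pm1}\,\frac{9y+1}{y+9}.$$

The optimal guess in each step is $1$ exactly when $y_t>e$. Both maps are increasing contractions in $\log y$. Let $y_*=(9+\sqrt{89})/2$ and $Y=[1/y_*,y_*]$. Then $T_+(Y)=[4/y_*,y_*]$ and $T_-(Y)=[1/y_*,y_*/4]$, and their union is $Y$.

It follows that each nondegenerate subinterval of $Y$ contains the image of $Y$ under some word of observations. It therefore contains $y_t$ with probability bounded away from zero, for all large $t$.

Put $\theta_0=e$, and choose $\theta_{j+1}\in Y$ that is mapped to $\theta_j$ by $T_+$ or $T_-$. These points are transcendental. They are distinct, because every nonempty composition of the two maps has only algebraic fixed points. So $\theta_1,\dots,\theta_N$ cut $Y$ into $N+1$ intervals. Choose a closed nondegenerate interval in the interior of each. Any two of these are sent to opposite sides of $e$, with a positive margin, by some word of length at most $N$.

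Consider an agent with $N$ states. At every large $t$, two of the intervals occur together with the same memory state, each with probability bounded away from zero. The separating word then follows with probability at least $3^{-N}$. The law of the resulting guess is the same in both cases, so in one of them it is suboptimal with probability at least $1/2$. The agent thus loses a fixed positive amount in every late window of $N$ steps. $\square$

### 5.2. Kelly Gambling

In the horse-racing example of Fox & Tishby (2012), each of the 27 fitness profiles can reach any other in two steps, and every outcome of a side race is always possible. The model is therefore mixing and noisy, and its bounded cost can be rescaled to $[0,1]$.

A gambler may benefit from remembering more than its current bet. By theorem 6, when only the memory rate is priced, this benefit is exhausted at a memory size that does not depend on the number of races.

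## 6. Conclusion

In noisy POMDPs that are discounted or mixing, a price on the memory rate leads to an exactly optimal agent with a bounded number of states. In each step this agent holds one of a bounded number of beliefs. The information constraint thus reduces the belief space to a finite set, without any limit on the alphabet being imposed.

Three restrictions remain. The transitions may depend on time, and we do not claim that a stationary agent is optimal. Sensors with zero probabilities are not covered, apart from periodic pauses. Finally, when $\gamma_C$ or $\gamma_S$ is positive, the proof needs a pause, because otherwise the rows of different observations share a reference and cannot be reweighted separately. We do not know whether the pause can be removed.
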